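# Identification Under Limited Global Confounding: The Threshold at Large Degree Is Δ²+2

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-mixture of Bayesian networks describes $n$ observed variables whose direct causal relations form a known directed acyclic graph (DAG), and which share one hidden cause with $k$ values. Gordon, Mazaheri, Rabani and Schulman showed that if the $k$ sources are separated and the DAG has maximum degree $\Delta$, then order $k\Delta^4$ variables suffice to identify the mixture, and with it the causal effects. We determine how far this can be lowered when the degree is large. For all $k,\Delta\ge2$ we construct two separated mixtures on $\Delta^2+1$ variables that have the same distribution and disagree about a causal effect. We then prove that once $\Delta$ exceeds a bound of the form $k^{O(k)}$, every separated mixture on at least $\Delta^2+2$ variables is identifiable. In this range the threshold is exact and does not depend on $k$. Reducing to mixtures of product distributions by conditioning cannot reach it, because that method needs $\Omega(k\Delta^2)$ variables.

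## 1 Introduction

When observational data are pooled from several populations, an association between two variables has two possible explanations. One variable may act on the other, or both may reflect the population from which the sample came. If the population is unrecorded and can influence every variable, the causal graph alone cannot decide between these explanations (Pearl, 2009).

Gordon et al. (2023) showed that a bound on the number of populations can decide between them, provided that enough variables are observed. Their algorithm conditions on Markov boundaries until order $k$ variables become independent within each population, and then solves the resulting mixture of product distributions. Each independent variable uses up a neighborhood in the graph. The required number of observables is therefore $k$ times a power of the degree.

This paper asks how much of that cost is inherent. We find that one full Markov boundary is unavoidable and that, at large degree, nothing more is needed.

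### 1.1 Problem Statement

Let $\mathcal G=(\mathbf V,\mathbf E)$ be a DAG on $n$ vertices, called *observables*. A Bayesian network distribution (BND) on $\mathcal G$ is a product of conditional probability tables, one for each vertex given its parents. A *$k$-MixBND* consists of weights $\mathcal P(u)$ and BNDs $\mathcal P_u$, indexed by the *sources* $u\in[k]$. The source $U$ is hidden, so only $\sum_u\mathcal P(u)\mathcal P_u$ is observed. When $\mathcal G$ has no edges the model is called *$k$-MixProd*.

A $k$-MixBND is *identifiable* if every mixture of at most $k$ BNDs on $\mathcal G$ with the same observed distribution has the same weights and components, up to a permutation of the sources.

**Assumptions.** We work in the following setting.

1. *The observables are binary.* We write their values as $\pm1$.

2. *The DAG is known and has maximum degree at most $\Delta$.* The degree counts both parents and children.

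3. *The true mixture is positive.* All of its weights and table entries are nonzero.

4. *The true mixture is separated.* For every vertex $V$ and every assignment $\mathbf{mb}(V)$ to its Markov boundary, the $k$ probabilities $\mathcal P_u(V=1\mid\mathbf{mb}(V))$ are distinct. Gordon et al. (2023) need non-degeneracy only for the product mixtures that their algorithm visits. Requiring separation everywhere makes our lower bounds stronger, and it is an additional hypothesis in our upper bounds.

Below, "separated" includes positivity. The competing mixture in the definition of identifiability need not be positive or separated.

Let $n^*(k,\Delta)$ be the least integer such that every separated $k$-MixBND is identifiable, on every DAG with maximum degree at most $\Delta$ and at least $n^*(k,\Delta)$ vertices.

### 1.2 Summary of contributions

Throughout, $k,\Delta\ge2$, and $C(k)=k^{O(k)}$ is the explicit function defined in (4).

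**Theorem 1.** *For all $k$ and $\Delta$ we have $n^*(k,\Delta)\ge\Delta^2+2$. If $\Delta\ge C(k)^2$, then*
$$n^*(k,\Delta)=\Delta^2+2 .$$

In the example behind the lower bound, a variable with no causal effect cannot be distinguished from one with an effect of constant size. The exact statement is Theorem 7.

The next result applies to each graph individually. Let $\gamma(\mathcal G)$ be the size of the largest Markov boundary in $\mathcal G$.

**Theorem 2.** *Let $\mathcal G$ have $n$ vertices and maximum degree at most $\Delta$.*

*(a) If $n=\gamma(\mathcal G)+1$, then some separated $k$-MixBND on $\mathcal G$ is not identifiable.*

*(b) If $n\ge\gamma(\mathcal G)+C(k)\Delta^{3/2}$, then every separated $k$-MixBND on $\mathcal G$ is identifiable.*

The third result limits the reduction to $k$-MixProd. Each call to the $k$-MixProd oracle, known as a *run*, requires a set of vertices that are $d$-separated from one another by a conditioning set.

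**Theorem 3.** *For every $t\ge1$ there is a DAG with maximum degree at most $\Delta$ and at least $t\Delta^2/8$ vertices in which no conditioning set pairwise $d$-separates $2t+1$ vertices.*

An oracle that identifies all separated product mixtures needs $2k-1$ variables. Taking $t=k-1$ shows that any general guarantee based on such runs requires more than $(k-1)\Delta^2/8$ observables, however the runs are chosen and combined. Taking $t=9$ gives graphs on which no run has more than 18 variables. By Theorem 1, those same graphs identify every separated $k$-MixBND once $\Delta\ge C(k)^2$.

The upper bounds must therefore do without conditional independence. Their proof has three steps.

1. We condition only until the remaining variables interact in *pairs*. Sets of any fixed size with this property exist among $O(\Delta^{3/2})$ vertices.
2. We prove that sufficiently different pairwise models are linearly independent, even when their interaction graphs are complete. Two mixtures with the same distribution must then agree at each assignment, up to a permutation that may depend on the assignment.
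3. We show that this permutation can vary only if $n\le\Delta^2+1$.

These are identifiability results, and they do not give an efficient algorithm. The constant $C(k)$ is very large even for $k=2$. Some restriction on $k$ is necessary, since the equality in Theorem 1 fails for $k\ge\Delta/2+1$ (Proposition 24).

**Organization.** Section 1.3 reviews earlier work and Section 1.4 sets notation. Section 2 constructs the unidentifiable mixtures, and Section 3 proves Theorem 3. Section 4 matches the sources of two mixtures at each assignment. Section 5 shows that the matching is constant. Appendix A proves the linear independence theorem, and Appendix B gives two further examples.

### 1.3 Background

For separated $k$-MixProd, the number of observables needed is exactly $2k-1$. Necessity goes back to work on binomial mixtures (Teicher, 1963), and sufficiency was proved by Tahmasebi et al. (2018). Gordon et al. (2024) gave an algorithm at this threshold with nearly optimal sample complexity. If a set of parameters of measure zero may be discarded, then $O(\log k)$ observables suffice (Allman et al., 2009).

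For general DAGs, Gordon et al. (2023) require $n\ge(\Delta+1)^4N_{\rm mp}$, where $N_{\rm mp}$ is the number of variables their oracle needs. With the newer oracle this becomes $(\Delta+1)^4(2k-1)$, the best published bound we know for the problem. Anandkumar et al. (2012) had used conditioning and alignment for mixtures of undirected models. Mazaheri et al. (2026) identify the Markov equivalence class of an unknown DAG from $O(\Delta^3\log k)$ observables, for generic parameters.

The closest precedent for our lower bound is Allman et al. (2015). They found networks with four observables and a binary confounder whose parametrization is four-to-one, and they discussed the resulting ambiguity in causal effects. Permuting the hidden labels according to the value of an observable is the mechanism behind their examples. Section 2 extends it to the other parents of that observable's children, while keeping every vertex separated. This extension is what produces a quadratic number of vertices.

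**Other related work.** Stanghellini and Vantaggi (2013) characterize local identifiability of undirected models with one binary hidden variable. Their condition requires three pairwise non-adjacent observables. Bowers and Culpepper (2022) and Lee and Gu (2026) allow dependence inside blocks that are independent given the source. Our upper bounds assume no such decomposition.

Theorem 11 is an analogue on the Boolean cube of Borel's (1897) theorem on linear independence of exponentials. Two of its ingredients adapt known arguments. Lemma 20 extends to exponential polynomials an argument used for hyperplane covers of the cube (Alon and Füredi, 1993; Linial and Radhakrishnan, 2005). Lemma 21 eliminates one component per coordinate, as in Tahmasebi et al. (2018) and Gordon et al. (2024). We include proofs of both.

### 1.4 Notation

We write $\mathbf{PA}(i)$ and $\mathbf{CH}(i)$ for the parents and children of a vertex $i$.

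**Definition 4 (Family, codegree).** The *family* of $i$ is $\{i\}\cup\mathbf{PA}(i)$. The *codegree* $d(i,j)$ of two distinct vertices is the number of families that contain both. The *Markov boundary* of $i$ is $\mathbf{MB}(i)=\{j\ne i:d(i,j)\ge1\}$.

Thus $j\in\mathbf{MB}(i)$ if and only if $i\in\mathbf{MB}(j)$. A family has at most $\Delta+1$ members. A vertex belongs only to its own family and those of its children, which gives the following count.

**Observation 5.** For every vertex $i$, with $F$ ranging over families,
$$|\mathbf{MB}(i)|\le\sum_{j\ne i}d(i,j)=\sum_{F\ni i}(|F|-1)=|\mathbf{PA}(i)|+\sum_{c\in\mathbf{CH}(i)}|\mathbf{PA}(c)|\le\Delta^2 .$$

(Gordon et al. (2023) state the bound $\Delta(\Delta-1)$. The graph of Section 2.1 attains $\Delta^2$. The difference does not affect their asymptotic results.)

**Flips.** For an assignment $x$ to $\mathbf V$, let $x^i$ be $x$ with the value of $i$ reversed. For a positive function $f$, the *flip ratio* of $f$ at $(x,i)$ is $f(x^i)/f(x)$.

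**Observation 6.** Let $f$ be a positive multiple of a positive BND. Its flip ratio at $(x,i)$ is a product with one factor for each family containing $i$. It therefore depends only on the values of $x$ on $\mathbf{MB}(i)\cup\{i\}$, and it equals the conditional odds against the value $x_i$. In particular, a positive mixture is separated exactly when its $k$ sources have distinct flip ratios at every $(x,i)$.

**Cubes.** For $S\subseteq\mathbf V$, let $\mathrm{Cube}(x,S)$ be the set of assignments that agree with $x$ outside $S$. We identify it with $\{0,1\}^S$, where $y_i=1$ means that $i$ has been flipped. Every real function on a cube has a unique expression as a multilinear polynomial. By its *monomials* we mean the nonconstant monomials with nonzero coefficient, regarded as sets of coordinates. A function is *log-quadratic* if it is positive and its logarithm has degree at most two.

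## 2 Hiding a causal effect

The examples in this section use the numbers
$$\theta_u=\frac{2u-k-1}{2k},\qquad u\in[k].$$
They lie in $(-\tfrac12,\tfrac12)$, are spaced $1/k$ apart, and satisfy
$$\theta_{k+1-u}=-\theta_u,\qquad\frac1k\sum_u\theta_u^2=\frac{k^2-1}{12k^2}\ge\frac1{16}.$$

### 2.1 Relabeling the sources by an observable

Let a vertex $W$ have children $C_1,\dots,C_\Delta$. Give each $C_j$ its own set $\mathbf Y_j$ of $\Delta-1$ further parents, and add no other edges. This DAG has maximum degree $\Delta$ and $\Delta^2+1$ vertices. Its skeleton is a tree.

**Theorem 7.** *On this DAG there are two separated $k$-MixBNDs $\mathcal P$ and $\mathcal Q$, with all table entries in $[\frac14,\frac34]$, that have the same observed distribution and different weights. Suppose an intervention holds every vertex of $\mathbf Y_1$ at $+1$. Then intervening to change $W$ from $-1$ to $+1$ leaves the probability of $C_1=+1$ unchanged in $\mathcal P$, and raises it by at least $1/16$ in $\mathcal Q$.*

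*Proof.* Let $\chi_j$ be the product of the values on $\{C_j\}\cup\mathbf Y_j$. Put $a_j=1$ for $j<\Delta$ and $a_\Delta=\frac12$. Define
$$\mathcal P(u,w,\mathbf y,\mathbf c)=\frac1k\cdot\frac{1+\theta_uw}{2}\cdot2^{-\Delta(\Delta-1)}\prod_j\frac{1+a_j\theta_u\chi_j}{2}.\tag{1}$$
The factors are, in order, the weight, the table of $W$, the tables of the vertices in the sets $\mathbf Y_j$ (fair coins), and the tables of the $C_j$.

Now define a second hidden variable by
$$U'=\begin{cases}U&\text{if }W=+1,\\k+1-U&\text{if }W=-1.\end{cases}\tag{2}$$
Then $\theta_U=W\theta_{U'}$. Substituting into (1), the joint law of $U'$ and the observables is
$$\mathcal Q(u,w,\mathbf y,\mathbf c)=\frac{1+\theta_u}{k}\cdot\frac12\cdot2^{-\Delta(\Delta-1)}\prod_j\frac{1+a_j\theta_uw\chi_j}{2}.\tag{3}$$
This is again a $k$-MixBND on the same DAG. It has weights $(1+\theta_u)/k$, and it has the same observed distribution by construction.

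We check separation. In both models, a vertex of $\{C_j\}\cup\mathbf Y_j$ equals $+1$ with probability $(1\pm a_j\theta_u)/2$ given all other vertices, and the sign does not depend on $u$. For $W$ in $\mathcal P$, the corresponding probability is $(1+\theta_u)/2$. So $\mathcal P$ is separated, with all gaps at least $1/(4k)$.

For $W$ in $\mathcal Q$, put $\varphi(\theta)=\log\frac{1+\theta}{1-\theta}$. The conditional log-odds are $r\varphi(\theta_u)\pm\varphi(\theta_u/2)$, where $r=\sum_{j<\Delta}\chi_j$ is an integer. Since $\varphi'(\theta)\ge\varphi'(\theta/2)>0$, the derivative $r\varphi'(\theta)\pm\frac12\varphi'(\theta/2)$ never vanishes. So $\mathcal Q$ is separated.

Finally, set $\mathbf Y_1$ to $+1$ and $W$ to $w$ by intervention. The probability of $C_1=+1$ is $\frac12$ in $\mathcal P$. In $\mathcal Q$ it is
$$\sum_u\frac{1+\theta_u}{k}\cdot\frac{1+\theta_uw}{2}=\frac12+\frac w2\cdot\frac{k^2-1}{12k^2}.\qquad∎$$

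This proves the lower bound in Theorem 1. In $\mathcal P$, the association between $W$ and its children comes entirely from confounding. In $\mathcal Q$, the vertex $W$ is unconfounded and the association is entirely causal.

The non-identifiability does not rely on the edges out of $W$ being inactive in $\mathcal P$. The relabeling (2) produces a $k$-MixBND for any choice of the tables of the $C_j$, and separation survives small perturbations of those tables. Proposition 23 gives a variant in which every table differs between every two sources.

### 2.2 Graphs covered by one Markov boundary

*Proof of Theorem 2(a).* Let $\mathbf{MB}(W)=\mathbf V\setminus\{W\}$, and let $C_1,C_2,\dots$ be the children of $W$. Every vertex outside $\{W\}\cup\mathbf{PA}(W)\cup\mathbf{CH}(W)$ is a parent of some $C_j$. Assign it to one such child, and let $\mathbf Y_j$ be the set assigned to $C_j$.

Use uniform weights. Make the parents of $W$ and the members of the sets $\mathbf Y_j$ independent fair coins. Give $C_j$ the table $(1+\theta_u\chi_j)/2$, with $\chi_j$ as above. Give $W$ the table
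$$\frac{1+w\theta_u+w\chi_0/4}{2},$$
where $\chi_0$ is the product of the values on $\mathbf{PA}(W)$.

Separation at $W$, at the $C_j$ and on the sets $\mathbf Y_j$ follows as before. At a parent of $W$, the flip ratio is $(1+w\theta_u-w\chi_0/4)/(1+w\theta_u+w\chi_0/4)$, which is injective in $\theta_u$.

After the relabeling (2), the table of $C_j$ becomes $(1+\theta_uw\chi_j)/2$. The product of the weight and the table of $W$ becomes
$$\frac{1+\theta_u}{k}\cdot\frac12\Big(1+\frac{w\chi_0}{4(1+\theta_u)}\Big).$$
This is a $k$-MixBND on $\mathcal G$ with the same observed distribution and non-uniform weights. ∎

## 3 Graphs without large runs

Put $s=\lceil\Delta/4\rceil$ and $r=\lceil\Delta/2\rceil$. Let $\mathcal H$ have vertices $1,\dots,rs$. For $i<j$, include the edge $i\to j$ whenever $j-i<s$ or $s$ divides $j-i$. Then $\mathcal H$ has at least $\Delta^2/8$ vertices, and each degree is at most $2(s-1)+(r-1)\le\Delta$.

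**Lemma 8.** *No set $Z$ pairwise $d$-separates three vertices of $\mathcal H$ outside $Z$.*

*Proof.* Let the vertices be $a<b<e$. If $e\le b+s$, then $b$ and $e$ are adjacent. Otherwise, choose $c$ with $b<c\le b+s$ and $c\equiv a\pmod s$. Then $c$ is a child of both $a$ and $b$, and $c\to c+1\to\dots\to e$ is a directed path.

If this path meets $Z$, then the collider $a\to c\leftarrow b$ is open. If it avoids $Z$, then $a\to c\to\dots\to e$ is open. ∎

*Proof of Theorem 3.* Take $t$ disjoint copies of $\mathcal H$. Among any $2t+1$ vertices, three lie in the same copy. ∎

## 4 Aligning sources without independence

We now turn to the upper bounds. Put $T(K)=36K^5(K!)^9$, and define
$$L=4k\,T(2k),\qquad m=2L+2,\qquad C(k)=m^3,\qquad B=m^2\Delta^{3/2}.\tag{4}$$
In this section and the next we assume $n\ge mB=C(k)\Delta^{3/2}$. This holds under the hypotheses of Theorem 2(b). It also holds when $\Delta\ge C(k)^2$ and $n\ge\Delta^2+2$.

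Fix a separated $k$-MixBND $\mathcal P$, and any mixture $\mathcal Q$ of at most $k$ BNDs on $\mathcal G$ with the same observed distribution. Pad $\mathcal Q$ to $k$ sources with zero weights if necessary. Writing $f_u=\mathcal P(u)\mathcal P_u$ and $g_v=\mathcal Q(v)\mathcal Q_v$, we have
$$\sum_{u=1}^kf_u=\sum_{v=1}^kg_v.\tag{5}$$
The goal is a permutation $\sigma$ with $f_u=g_{\sigma(u)}$ for all $u$.

### 4.1 Finding sets with pairwise interactions

**Definition 9 (Triple-free).** A set $S\subseteq\mathbf V$ is *triple-free* if no family contains three of its members.

If $S$ is triple-free, each table depends on at most two coordinates of $\mathrm{Cube}(x,S)$. Hence any $f_u$ or $g_v$ that is positive on this cube is log-quadratic there.

**Lemma 10.** *Suppose that $m$ vertices are to be chosen in turn, each from a set of at least $B$ vertices that may depend on the earlier choices. Then the choices can be made distinct and triple-free.*

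*Proof.* Make each choice uniformly at random. Two given choices coincide with probability at most $1/B$.

Now consider three given choices, and condition on the earliest being $i$. By Observation 5, the number of ordered pairs of other vertices lying together in a family with $i$ is at most $\sum_{F\ni i}(|F|-1)^2\le\Delta^3$. The two later choices equal any particular pair with probability at most $1/B^2$.

The total probability of failure is therefore at most
$$\frac{m^2}{2B}+\frac{m^3\Delta^3}{6B^2}\le\frac12+\frac1{6m}<1.\qquad∎$$

### 4.2 Matching the sources on one cube

The following theorem takes the place of the $k$-MixProd oracle. It is proved in Appendix A.

**Theorem 11.** *Consider at most $K$ log-quadratic functions on $\{0,1\}^S$. Suppose that the logarithm of the ratio of any two of them has $T(K)$ pairwise disjoint monomials. Then the functions are linearly independent.*

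**Lemma 12.** *Let $S$ be triple-free with $|S|>L$. Suppose that each $g_v$ is either positive or identically zero on $\mathrm{Cube}(x,S)$. Then there are a set $J\subseteq S$ with $|J|\le L$ and a permutation $\sigma$ such that $f_u=g_{\sigma(u)}$ on $\mathrm{Cube}(x,S\setminus J)$ for all $u$.*

*Proof.* Consider the $f_u$ and the positive $g_v$, and start with $J=\emptyset$. Suppose that two of these functions are not proportional on $\mathrm{Cube}(x,S\setminus J)$, and that their log-ratio there does not have $T(2k)$ disjoint monomials. Take a maximal disjoint collection of its monomials, and add their coordinates to $J$. Every monomial meets these coordinates, so the two functions become proportional.

Repeat this as long as possible. Each round adds fewer than $2T(2k)$ coordinates and reduces the number of proportionality classes. The process therefore stops with $|J|\le L$.

By Theorem 11, representatives of the final classes are linearly independent. So (5) holds within each class, and each class contains at least one $f_u$ and at least one $g_v$. Since $S\setminus J$ is nonempty, separation puts the $f_u$ in $k$ different classes. Each class thus consists of exactly one $f_u$ and one $g_v$, and these two are equal. ∎

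**Corollary 13.** *Every $g_v$ is positive at every assignment.*

*Proof.* Suppose $g_v(x)=0$. By Lemma 10 there is a triple-free set $S$ of size $m$. Some factor of $g_v$ vanishes at $x$, and it involves at most two coordinates of $S$. Fixing those coordinates gives a subcube of $\mathrm{Cube}(x,S)$ on which $g_v$ is identically zero. If another $g_{v'}$ has a zero on this subcube, repeat the step at that zero.

After at most $k$ steps we have a cube of dimension at least $m-2k>L$ to which Lemma 12 applies. The lemma makes $g_v$ equal to some $f_u$ at a point of this cube, which is impossible because $f_u>0$. ∎

### 4.3 Labeling every assignment

**Definition 14 (Color).** A vertex $i$ has *color $\sigma$ at $x$* if $f_u=g_{\sigma(u)}$ at both $x$ and $x^i$, for every $u$.

A vertex has at most one color at $x$, because the $f_u$ have distinct flip ratios. In Lemma 12, every vertex of $S\setminus J$ has color $\sigma$ at every point of $\mathrm{Cube}(x,S\setminus J)$.

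**Lemma 15.** *There are permutations $\sigma_x$, one for each assignment $x$, such that*

*(i) $f_u(x)=g_{\sigma_x(u)}(x)$ for all $u$;*

*(ii) for each $x$, fewer than $B$ vertices $i$ satisfy $\sigma_{x^i}\ne\sigma_x$.*

*Proof.* Fix $x$, and partition $\mathbf V$ by color at $x$, placing each uncolored vertex in a class of its own. We claim that some class has more than $n-B$ members.

Suppose not. Then there is a union $X$ of classes with $|X|\ge B$ and $|\mathbf V\setminus X|\ge B$. Indeed, if some class has at least $B$ members, take that class. Otherwise add classes until their total size first reaches $B$, and use $n\ge3B$.

By Lemma 10, there is a triple-free set with $L+1$ members in $X$ and $L+1$ members outside $X$. Lemma 12 then gives a vertex in $X$ and a vertex outside $X$ with the same color at $x$. This is a contradiction, and the claim follows.

The large class is not a singleton, so it has a color. Call this color $\sigma_x$. Then (i) holds, and fewer than $B$ vertices fail to have color $\sigma_x$ at $x$.

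For (ii), suppose that at least $B$ vertices $i$ satisfy $\sigma_{x^i}\ne\sigma_x$. Apply Lemma 10 as follows.

- Choose $i_1,\dots,i_{L+1}$ among these vertices.
- Then choose $j_1,\dots,j_{L+1}$ among the vertices that have color $\sigma_z$ at $z$ for every $z\in\{x,x^{i_1},\dots,x^{i_{L+1}}\}$. There are at least $n-(L+2)B\ge B$ of these.

Apply Lemma 12 to the resulting triple-free set, obtaining $J$ and $\sigma$. Some $i$ from the first group and some $j$ from the second lie outside $J$. Then $j$ has color $\sigma$ at both $x$ and $x^i$. By the choice of $j$, this gives $\sigma_x=\sigma=\sigma_{x^i}$, contrary to the choice of $i$. ∎

## 5 Ruling out changes of label

**Definition 16 (Switch).** Let $\mathbf{SW}(x)=\{i:\sigma_{x^i}\ne\sigma_x\}$. A vertex is a *switch* if it belongs to $\mathbf{SW}(x)$ for some $x$. Put $b=\max_x|\mathbf{SW}(x)|$.

Lemma 15 gives $b<B$. If there are no switches, then $\sigma_x$ is the same for all $x$, and $\mathcal Q$ equals $\mathcal P$ up to that permutation. So it remains to show that switches do not exist.

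### 5.1 Switches have large Markov boundaries

The next lemma uses a separated vertex to compare two labelings, in the manner of the alignment variables of Gordon et al. (2023).

**Lemma 17.** *Let $w$ be a switch. Then every vertex outside $\mathbf{MB}(w)\cup\{w\}$ is a switch, and $|\mathbf{MB}(w)|>n-2b$.*

*Proof.* Let $w\in\mathbf{SW}(x)$ and $i\notin\mathbf{MB}(w)\cup\{w\}$. We show that $i\in\mathbf{SW}(x)\cup\mathbf{SW}(x^w)$.

Suppose not, and fix $v$. At $(x,i)$, the function $g_v$ has the same flip ratio as $f_{\sigma_x^{-1}(v)}$. At $(x^w,i)$, it has the same flip ratio as $f_{\sigma_{x^w}^{-1}(v)}$. By Observation 6, none of these ratios depends on the value of $w$. Separation then gives $\sigma_x^{-1}(v)=\sigma_{x^w}^{-1}(v)$ for every $v$, which contradicts $w\in\mathbf{SW}(x)$.

Both $\mathbf{SW}(x)$ and $\mathbf{SW}(x^w)$ contain $w$. Hence $n-1-|\mathbf{MB}(w)|\le2(b-1)$. ∎

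*Proof of Theorem 2(b).* A switch would have $|\mathbf{MB}(w)|>n-2B\ge\gamma(\mathcal G)$, which is impossible. ∎

### 5.2 Reaching the exact threshold

Now let $\Delta\ge C(k)^2=m^6$ and $n\ge\Delta^2+2$, and suppose that a switch exists. From (4) we have $b<B\le\Delta^2/m$, together with $m\ge2\cdot4^k$ and $\Delta\ge36k^4$. By Lemma 17, every switch $w$ satisfies
$$|\mathbf{MB}(w)|>\Delta^2-2b>\Delta.\tag{6}$$
We first show that $b$ is large. We then show that this forces some switch to share so many families with other switches that its boundary is too small for (6).

**Claim 18.** $b>\Delta/2$.

*Proof.* Let $w$ be a switch. Since $n\ge\Delta^2+2$, there is a vertex $i\notin\mathbf{MB}(w)\cup\{w\}$. By Lemma 17, $i$ is a switch.

Suppose that a child $c$ of $w$ has $\Delta$ parents. Then $c$ has no children, so $\mathbf{MB}(c)=\mathbf{PA}(c)$. The family of $c$ is contained in $\mathbf{MB}(w)\cup\{w\}$, so it does not contain $i$. Hence $c\notin\mathbf{MB}(i)\cup\{i\}$. Lemma 17, applied to $i$, shows that $c$ is a switch. But $|\mathbf{MB}(c)|=\Delta$, contrary to (6).

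So every child of $w$ has at most $\Delta-1$ parents. The count in Observation 5 then gives $|\mathbf{MB}(w)|\le\Delta^2-\Delta$, and the claim follows from (6). ∎

Fix $x$ with $|\mathbf{SW}(x)|=b$, and renumber the $g_v$ so that $\sigma_x$ is the identity. For each $i\in\mathbf{SW}(x)$, the permutation $\sigma_{x^i}$ moves some source. So there is a source $u$ for which
$$X=\{i:\sigma_{x^i}(u)\ne u\}\subseteq\mathbf{SW}(x)$$
has at least $b/k$ members.

**Claim 19.** *Every set $R\subseteq X$ of size $2k$ contains two vertices with codegree at least $\Delta/(4k^2)$.*

*Proof.* Call a vertex $j$ *steady* if $j\notin\mathbf{SW}(z)$ for all $4^k$ points $z\in\mathrm{Cube}(x,R)$. At least $n-4^kb\ge\Delta^2/2$ vertices are steady, and none of them lies in $R$. We show that each steady $j$ lies in a family with two members of $R$.

Suppose that some steady $j$ does not. On $\mathrm{Cube}(x,R)$, define
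$$\alpha_v(z)=\log\frac{f_v(z^j)}{f_v(z)},\qquad\beta_v(z)=\log\frac{g_v(z^j)}{g_v(z)}.$$
These functions are affine, because each family containing $j$ has at most one member in $R$. Since $j$ is steady, $\alpha_v(z)=\beta_{\sigma_z(v)}(z)$ for all $v$ and $z$. By separation, it follows that $\alpha_u(z)=\beta_v(z)$ exactly when $v=\sigma_z(u)$.

Put
$$\ell=\alpha_u-\beta_u,\qquad h=\prod_{v\ne u}(\alpha_u-\beta_v).$$
Then $\ell h$ vanishes on the cube. The polynomial $h$ has degree at most $k-1$, and $h(x)\ne0$. The affine function $\ell$ is zero at $x$ and nonzero at $x^i$ for every $i\in R$, so it has $2k$ nonzero linear coefficients. Lemma 20 in Appendix A, with $s=k$, says that such a product cannot vanish on the cube. This is a contradiction.

There are fewer than $2k^2$ pairs in $R$. A family containing a given pair has fewer than $\Delta$ other members. These families cover at least $\Delta^2/2$ steady vertices, so some pair lies in at least $\Delta/(4k^2)$ families. ∎

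*Proof of Theorem 1.* The lower bound is Theorem 7. For the upper bound, continue to suppose that a switch exists. Join two members of $X$ when their codegree is at least $\Delta/(4k^2)$. By Claim 19, this graph has no independent set of size $2k$. A graph on $X$ with maximum degree $\delta$ has an independent set of size at least $|X|/(\delta+1)$. So some $w\in X$ has degree at least
$$\frac{|X|}{2k}-1\ge\frac{b}{2k^2}-1\ge\frac{b}{4k^2},$$
where the last step uses Claim 18.

Each neighbor of $w$ contributes at least $\Delta/(4k^2)$ to $\sum_jd(w,j)$, but contributes only $1$ to $|\mathbf{MB}(w)|$. By Observation 5 and $\Delta\ge36k^4$,
$$|\mathbf{MB}(w)|\le\Delta^2-\frac{b}{4k^2}\Big(\frac{\Delta}{4k^2}-1\Big)\le\Delta^2-2b .$$
Since $w$ is a switch, this contradicts (6). There are therefore no switches, and $\mathcal P$ is identifiable. ∎

## 6 Conclusion

For each fixed number of sources and all sufficiently large degrees, separated mixtures of Bayesian networks become identifiable at exactly $\Delta^2+2$ observables. The exponent $4$ in the bound of Gordon et al. (2023) can thus be lowered to $2$ and no further. At large degree the factor $k$ can be removed as well, although every reduction to separated product mixtures through $d$-separation must keep it.

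Our proof of the exact threshold covers $k$ up to order $\log\Delta/\log\log\Delta$, and the statement is false for $k\ge\Delta/2+1$. We have not determined $n^*(k,\Delta)$ outside the first range. The exponential size of $C(k)$ comes from expanding a determinant in the proof of Theorem 11, and a polynomial bound on $T(K)$ would make Theorem 2(b) polynomial in $k$. It also remains open whether the mixtures on the graphs of Theorem 3 can be recovered efficiently from samples.

## Appendix A. Linear independence of pairwise models

This appendix proves Theorem 11. Given a linear relation, Cramer's rule expresses the ratio of two of its terms as a ratio of short sums of exponentials of *linear* functions. We show that such a ratio can be log-quadratic only if its interactions are sparse. Once the interactions are sparse, the terms of the relation can be eliminated one at a time.

An *exponential polynomial of size at most $s$* is an expression $\sum_a\phi_a(y)e^{\lambda_a\cdot y}$, with real vectors $\lambda_a$ and real polynomials $\phi_a$ such that $\sum_a(\deg\phi_a+1)\le s$. If all the $\phi_a$ are constants, we call it an *exponential sum*.

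### A.1 Zeros of exponential polynomials

**Lemma 20.** *Let $h$ be an exponential polynomial of size at most $s$ that is not identically zero on $\{0,1\}^S$. Let $\ell$ be an affine function with at least $2s$ nonzero linear coefficients. Then $\ell h$ is not identically zero on $\{0,1\}^S$.*

*Proof.* Substitutions $y_i\mapsto1-y_i$ preserve the hypotheses, so assume $h(0)\ne0$. Suppose that $\ell h$ vanishes on the cube. Then $\ell(0)=0$. Choose $s$ coordinates whose coefficients in $\ell$ are nonzero and have the same sign. At every nonzero point supported on these coordinates, $\ell$ is nonzero, so $h$ is zero.

Among these coordinates choose disjoint sets $I_a$ with $|I_a|=\deg\phi_a+1$. Consider
$$\sum_y h(y)\prod_a\prod_{i\in I_a}\big(-e^{-\lambda_{a,i}}\big)^{y_i},$$
where $y$ ranges over the points supported on $\bigcup_aI_a$. Only $y=0$ contributes, so the sum equals $h(0)$.

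On the other hand, take the contribution of the term $\phi_ae^{\lambda_a\cdot y}$, and sum over the coordinates in $I_a$ first. This gives a multiple of the alternating sum, over a cube of dimension $|I_a|$, of a polynomial of degree less than $|I_a|$. Such a sum is zero. Hence $h(0)=0$, a contradiction. ∎

**Lemma 21.** *Suppose that an exponential sum with at most $N$ terms vanishes on $\{0,1\}^S$. Then there is a set $J\subseteq S$ with $|J|<N^2$ such that the sum vanishes at every real vector $y$ that is zero on $J$.*

*Proof.* Start with $J=\emptyset$. Whenever two exponent vectors differ in at least one but fewer than $N$ coordinates outside $J$, add those coordinates to $J$. Each round reduces the number of distinct restricted vectors, so the process stops with $|J|<N^2$.

Set the coordinates in $J$ to zero and combine equal exponents. This gives a sum $\sum_ac_ae^{\lambda_a\cdot y}$ in which any two exponent vectors differ in at least $N$ coordinates. We show that every $c_a$ is zero.

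Fix $a$. For the indices $p\ne a$, choose distinct coordinates $j(p)$ with $\lambda_{p,j(p)}\ne\lambda_{a,j(p)}$. Sum over the Boolean points supported on these coordinates, with weights $\prod_p(-e^{-\lambda_{p,j(p)}})^{y_{j(p)}}$. Every term except the $a$-th is annihilated, leaving
$$0=c_a\prod_{p\ne a}\big(1-e^{\lambda_{a,j(p)}-\lambda_{p,j(p)}}\big).$$
Hence $c_a=0$. ∎

### A.2 Ratios of exponential sums

The *interaction graph* of a multilinear quadratic has the coordinates as its vertices and the monomials of degree two as its edges.

**Lemma 22.** *Let $q$ be a multilinear polynomial of degree at most two. Let $\Phi$ and $\Psi$ be exponential sums with at most $N$ terms each, such that $\Phi(0)\ne0$ and $e^q\Phi=\Psi$ on $\{0,1\}^S$. Then fewer than $4N^4$ vertices of the interaction graph of $q$ have degree at least $12N^9$.*

*Proof.* Suppose that $Y$ is a set of $4N^4$ such vertices. Write points as $(z,y)$, with $y$ indexed by $Y$ and $z$ by $S\setminus Y$. Then
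$$q(z,y)-q(0,y)=q(z,0)-q(0,0)+\sum_{j\in Y}y_j\ell_j(z),$$
where each linear form $\ell_j$ has at least $12N^9-4N^4\ge8N^9$ nonzero coefficients.

For $j\in Y$, let $\Sigma_j$ be the set of all numbers $\mu_j+\lambda_j-\lambda'_j-\mu'_j$, where $\lambda,\lambda'$ are exponent vectors of $\Phi$ and $\mu,\mu'$ are exponent vectors of $\Psi$. Then $|\Sigma_j|\le N^4$.

Fix a Boolean $z$ with $\Phi(z,0)\ne0$. Applying $e^q\Phi=\Psi$ at $(z,y)$ and at $(0,y)$ gives, for every Boolean $y$,
$$e^{q(z,0)-q(0,0)}\,e^{\sum_jy_j\ell_j(z)}\,\Phi(z,y)\,\Psi(0,y)=\Psi(z,y)\,\Phi(0,y).\tag{7}$$
The difference of the two sides is an exponential sum in $y$ with at most $2N^2$ terms. By Lemma 21, there is a $j\in Y$ such that (7) holds at $y=t\mathbf e_j$ for every real $t$.

Along this line, each of the four factors involving $\Phi$ or $\Psi$ is an exponential sum in $t$ that is nonzero at $t=0$. For any such function $\psi$, the limit of $t^{-1}\log|\psi(t)|$ as $t\to\infty$ exists and is one of its exponents. Comparing these growth rates in (7) gives $\ell_j(z)\in\Sigma_j$.

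We have shown that
$$\Phi(z,0)\prod_{j\in Y}\prod_{\xi\in\Sigma_j}\big(\ell_j(z)-\xi\big)=0\qquad\text{for every Boolean }z.\tag{8}$$
Now start with $\Phi(z,0)$, which is nonzero at $z=0$, and multiply by the affine factors one at a time. There are at most $4N^8$ of them. Before each multiplication, the current product is an exponential polynomial of size at most $4N^9$. By Lemma 20, it never becomes identically zero on the cube. This contradicts (8). ∎

### A.3 Proof of Theorem 11

Since $T$ is increasing, we may assume that there are exactly $K\ge2$ functions $h_1,\dots,h_K$. Put $D=12(K!)^9$ and $t=3K^2D$, so that $T(K)=K^3t$. By the *cube on* a set of coordinates we mean the Boolean points supported on that set. Suppose that the $h_a$ are linearly dependent.

**Finding a block that adds no rank.** Choose disjoint sets $S_1,\dots,S_{K-1}\subseteq S$, each containing $t$ disjoint monomials of $\log(h_a/h_{a'})$ for every pair $a\ne a'$. This can be done greedily. Fewer than $K^3t$ coordinates are used in total, and each one meets at most one of the $T(K)$ disjoint monomials available for a given pair.

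For $0\le p\le K-1$, let $r_p$ be the dimension of the span of the $h_a$ on the cube on $S_1\cup\dots\cup S_p$. Then
$$1=r_0\le r_1\le\dots\le r_{K-1}\le K-1,$$
so $r_{p-1}=r_p$ for some $p$. Put $A=S_1\cup\dots\cup S_{p-1}$. Write the points of the cube on $A\cup S_p$ as $(z,y)$, with $z$ indexed by $A$ and $y$ by $S_p$. Because the two dimensions agree, every linear relation among the functions $h_a(z,0)$ also holds among the functions $h_a(z,y)$.

Let $I\subseteq[K]$ be a minimal set for which the functions $h_a(z,0)$, $a\in I$, are dependent. Then $|I|\ge2$, these functions span a space of dimension $|I|-1$, and there are nonzero numbers $c_a$ with
$$\sum_{a\in I}c_ah_a(z,y)=0\qquad\text{for all }z,y.\tag{9}$$

**Showing that the interactions on this block are sparse.** Choose points $z_1,\dots,z_{|I|-1}$ for which the matrix $(h_a(z_i,0))_{i,\,a\in I}$ has rank $|I|-1$. Define an $(|I|-1)\times|I|$ matrix $H(y)$ by
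$$H(y)_{i,a}=\frac{h_a(z_i,y)}{h_a(0,y)}.$$
Each entry is the exponential of an affine function of $y$, because the terms of $\log h_a$ that involve only $y$ cancel.

Let $M_a(y)$ be the signed minor of $H(y)$ that omits column $a$. It is an exponential sum with at most $K!$ terms. For each $y$, the vector $(M_a(y))_{a\in I}$ is either zero or spans the kernel of $H(y)$. By (9), this kernel contains the vector $(c_ah_a(0,y))_{a\in I}$, which has no zero entries. Since $H(0)$ has full row rank, it follows that $M_a(0)\ne0$ for every $a\in I$.

Fix $a_0\in I$, and put $q_a(y)=\log\big(h_a(0,y)/h_{a_0}(0,y)\big)$. Proportionality of the two kernel vectors gives
$$e^{q_a(y)}\,c_aM_{a_0}(y)=c_{a_0}M_a(y)\qquad\text{for all Boolean }y.$$
By Lemma 22 with $N=K!$, fewer than $D$ coordinates have degree at least $D$ in the interaction graph of $q_a$.

**Eliminating the terms.** Call a coordinate *crowded* if it has degree at least $D$ in one of these graphs, and let $\Gamma$ be the union of the graphs. Fewer than $KD$ coordinates are crowded. Every other coordinate has fewer than $KD$ neighbors in $\Gamma$.

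For each $a\in I\setminus\{a_0\}$ in turn, choose a monomial $E_a$ of $q_a$ that avoids the crowded coordinates, the previously chosen monomials, and their neighbors in $\Gamma$. At each step fewer than $KD+2K\cdot KD\le t$ coordinates are forbidden. Since $q_a$ has $t$ disjoint monomials, a choice is always available.

Restrict $y$ to the cube on $\bigcup_aE_a$. No edge of $\Gamma$ joins two different sets $E_a$. So each $e^{q_{a'}}$, $a'\in I$, is a product with one factor for each $E_a$, depending only on the coordinates in $E_a$.

The factor of $e^{q_a}$ on $E_a$ is nonconstant, because $E_a$ is a monomial of $q_a$. Hence there is a linear functional $\Lambda_a$, on the functions on $\{0,1\}^{E_a}$, that sends this factor to $0$ and the constant function $1$ to $1$.

By (9), we have $c_{a_0}+\sum_{a\in I\setminus\{a_0\}}c_ae^{q_a}=0$. Applying the tensor product of the $\Lambda_a$ gives $c_{a_0}=0$, a contradiction. ∎

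## Appendix B. Further examples

### B.1 Separating every table

The runs of Gordon et al. (2023) condition some vertices on their parents alone. Call a mixture *parent-separated* if the $k$ numbers $\mathcal P_u(V=1\mid\mathbf{pa}(V))$ are distinct, for every vertex $V$ and every assignment to its parents. The quadratic lower bound survives this additional assumption.

**Proposition 23.** *For $k\ge2$ and $\Delta\ge3$, there is an unidentifiable $k$-MixBND that is both separated and parent-separated, on a DAG with maximum degree $\Delta$ and $\Delta^2-\Delta+1$ vertices.*

*Proof.* Take the graph of Section 2.1 with only $\Delta-1$ children. Put $a_{\Delta-1}=\frac12$ and $a_j=1$ otherwise. List the $r=(\Delta-1)^2$ members of the sets $\mathbf Y_j$ as $Y_1,\dots,Y_r$, with $Y_r\in\mathbf Y_{\Delta-1}$. Add the path $Y_1\to\dots\to Y_r\to W$. All degrees remain at most $\Delta$.

Let $\mu$ be the Markov chain in which $Y_1$ is a fair coin and each later variable repeats its predecessor with probability $\frac34$. Use uniform weights, and put
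$$\mathcal P_u(\mathbf y,w,\mathbf c)=\mu(\mathbf y)(1+\theta_uy_r)\cdot\frac{1+\theta_uw}{2}\cdot\prod_j\frac{1+a_j\theta_u\chi_j}{2}.$$
Let $\eta_0=1$ and $\eta_i=1+2^{i-r}\theta_uy_i$ for $i\ge1$. These form a martingale under $\mu$. Therefore $\mu(\mathbf y)(1+\theta_uy_r)$ is a Markov chain, with tables $\mu(y_i\mid y_{i-1})\eta_i/\eta_{i-1}$. The odds in each of these tables are strictly increasing in $\theta_u$. The tables of $W$ and the $C_j$ are also injective in $\theta_u$. So $\mathcal P$ is parent-separated.

Given all other vertices, the log-odds of $Y_r$ are $\varphi(\theta_u)\pm\varphi(\theta_u/2)$ plus a term that does not depend on $u$. For any other vertex they are $\pm\varphi(\theta_u)$ or $\pm\varphi(\theta_u/2)$ plus such a term. All of these are strictly monotone in $\theta_u$, so $\mathcal P$ is separated.

The relabeling (2) gives the joint law
$$\frac{1+\theta_u}{k}\cdot\mu(\mathbf y)\cdot\frac{1+\theta_uwy_r}{2}\cdot\prod_j\frac{1+a_j\theta_uw\chi_j}{2}.$$
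This is a $k$-MixBND on the same DAG with different weights. ∎

### B.2 Many sources

The classical example for binomial mixtures (Teicher, 1963) extends to graphs of degree $\Delta$ when each bit is replaced by a parity.

**Proposition 24.** *We have $n^*(k,\Delta)>(2k-2)(\Delta+1)$. In particular, $n^*(k,\Delta)>\Delta^2+2$ whenever $k\ge\Delta/2+1$.*

*Proof.* Take $2k-2$ disjoint families, each consisting of a vertex and $\Delta$ parents. Let $\chi_j$ be the product of the values in the $j$-th family. For $|\theta|<1$, the function
$$P_\theta=2^{-n}\prod_{j=1}^{2k-2}(1+\theta\chi_j)$$
is a positive BND, and distinct values of $\theta$ give separated sources.

Since $P_\theta$ has degree $2k-2$ in $\theta$, its finite difference of order $2k-1$ vanishes:
$$\sum_{i=0}^{2k-1}(-1)^i\binom{2k-1}{i}P_{i/(2k)}=0 .$$
After division by $2^{2k-2}$, the even and odd terms form two different separated $k$-MixBNDs with the same observed distribution. ∎
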